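\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\KL}{\operatorname{KL}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Matching the Best Acquisition Function\\ in Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A portfolio of acquisition functions is meant to perform as well as whichever member best suits the objective. The regret bound for GP-Hedge does not establish this: it contains an uncontrolled term, and it says nothing about how the members would have performed on their own data. We give a portfolio method, GP-Steer, that meets this benchmark for any Gaussian process prior and any $N$ acquisition strategies. With probability $1-\delta$, its regret exceeds that of the best strategy, run alone on the same objective, by $\bigO(\sqrt{T\gamma_T}\,(\beta\log(N/\delta))^{1/4})$. Here $\gamma_T$ is the information gain and $\beta$ is the confidence parameter of GP-UCB. The method uses polynomially many simulations of the strategies. We also prove that the excess is optimal up to logarithmic factors.
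\end{abstract}

\section{Introduction}

\emph{Bayesian optimization} searches for the maximum of a costly function by keeping a posterior over it and letting an \emph{acquisition function} choose each evaluation. Which acquisition function works best depends on the objective, and so is unknown at the outset. Brochu, Hoffman and de Freitas~\cite{BHF} therefore proposed GP-Hedge, which holds a portfolio of acquisition functions and chooses among their nominees by exponential weights. When the portfolio contains GP-UCB~\cite{SKKS}, the proof of their main theorem bounds the cumulative regret, with high probability, by
\begin{equation}\label{eq:old}
R_T\le\sqrt{TC_1\beta_T\gamma_T}+\sum_{t=1}^T\sqrt{\beta_t}\,\sigma_{t-1}(\x_t^{\mathrm{UCB}})+\bigO(\sqrt T).
\end{equation}

They point out two limitations. The middle term involves points that may never be sampled, so \eqref{eq:old} does not imply sublinear regret. The bound also makes no comparison with the best member of the portfolio, because that member would have gathered different data had it been in control.

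We remove both limitations with a new portfolio method. Let $R_T^i$ be the regret of the $i$th strategy when it runs alone on the realized objective. We obtain
\[
R_T\le\min_{1\le i\le N}R_T^i+\bigO\Big(\sqrt{T\gamma_T}\,\big(\beta\log(N/\delta)\big)^{1/4}\Big),
\]
and we show that the last term cannot be improved beyond logarithmic factors. The method makes no attempt to identify the best strategy. After a short warm-up it commits to a strategy that could plausibly be the best. It then slightly alters the observations shown to that strategy, so as to lead it along one of its successful runs.

Section 2 sets up the model. Section 3 reviews earlier portfolio methods and describes ours. Section 4 states the upper and lower bounds, which are proved in the appendices.

\section{Bayesian optimization}

We wish to maximize $f$ over a set $A$ using $T$ evaluations. At step $t$ we choose $\x_t$ and observe $y_t=f(\x_t)+\epsilon_t$, where the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. We write $\data_{1:t}$ for the first $t$ observations, $r(\x)=\max_Af-f(\x)$ for the instantaneous regret, and $R_T=\sum_{t\le T}r(\x_t)$.

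\subsection{Gaussian processes}

The objective is drawn from a known prior $\operatorname{GP}(\mu_0,k)$ with $k(\x,\x)\le1$. Either $A$ is finite, or it is a compact subset of $\R^d$ and $f$ is continuous. Let $\mu_t$ and $k_t$ be the posterior mean and covariance, and let $\sigma_t^2(\x)=k_t(\x,\x)$. Put
\[
s_t=\sqrt{\sigma^2+\sigma_{t-1}^2(\x_t)},\qquad
z_t=\frac{y_t-\mu_{t-1}(\x_t)}{s_t},\qquad
w_t=\frac{k_{t-1}(\cdot,\x_t)}{s_t}.
\]
The posterior evolves according to
\begin{equation}\label{eq:update}
\mu_t=\mu_{t-1}+z_tw_t,\qquad k_t(\x,\x')=k_{t-1}(\x,\x')-w_t(\x)w_t(\x').
\end{equation}
Under any sampling rule, the \emph{innovation} $z_t$ is standard normal given the past. The quantities $s_t,w_t,k_t$ depend only on the points sampled.

The \emph{information gain} of the first $n$ points is $\frac12\sum_{t\le n}\log(1+\sigma^{-2}\sigma_{t-1}^2(\x_t))$. If it is at most $\gamma$, then
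\begin{equation}\label{eq:info}
\sum_{t\le n}\sigma_{t-1}(\x_t)\le\sqrt{C_1n\gamma},\qquad C_1=2/\log(1+\sigma^{-2}).
\end{equation}
This follows from Cauchy--Schwarz and the inequality $x\le\frac{C_1}2\log(1+\sigma^{-2}x)$ on $[0,1]$; see~\cite[Lemma 5.4]{SKKS}.

\subsection{Acquisition functions}

A \emph{strategy} $\pi$ is any measurable map from a history of observations to the next point. This includes maximizing probability of improvement, expected improvement or an upper confidence bound, with any parameters and any internal model. For a randomized strategy such as Thompson sampling, we draw its random seed once at the start and condition on it.

The \emph{solo run} of $\pi_i$ is the run in which $\pi_i$ makes all $T$ decisions on the same $f$, with noise independent of the portfolio's. We write $R_T^i$ for its realized regret. The portfolio never sees the solo runs, and the index minimizing $R_T^i$ may depend on both $f$ and their noise.

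Fix $\delta\in(0,1)$. We call $\beta>0$ \emph{valid} if, under every sampling rule, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:band}
|f(\x)-\mu_{t-1}(\x)|\le\sqrt\beta\,\sigma_{t-1}(\x)\qquad\text{for all }\x\in A,\ t\le T.
\end{equation}
For finite $A$, a union bound shows that $\beta=2\log(4|A|T/\delta)$ is valid. For squared exponential and Mat\'ern kernels on $[0,1]^d$, the supremum of $(f-\mu_{t-1})/\sigma_{t-1}$ has conditional mean $\bigO(\sqrt{\log T})$ and Gaussian tails~\cite[Theorem 3.2]{Zheng}. Hence some $\beta=\bigO(\log(T/\delta))$ is valid, with a constant depending on $d$ and the kernel.

GP-UCB maximizes $\mu_{t-1}+\sqrt\beta\sigma_{t-1}$. On the event \eqref{eq:band}, its regret is at most $2\sqrt{C_1T\beta\gamma_T}$, where $\gamma_T$ bounds its information gain~\cite{SKKS}.

\section{Portfolio strategies}

\emph{GP-Hedge} scores each nominee by its posterior mean. Later portfolios change the score, for example to the expected information about the maximizer~\cite{ESP}. We know of no guarantee that compares these methods with the solo runs.

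\emph{Corralling} and \emph{regret balancing}~\cite{Corral,DGP} do compare with base algorithms that learn from their own data, but lose a factor polynomial in $N$. If the best base algorithm has regret at most $d_\star\sqrt t$ at all times $t$, the method of~\cite{DGP} has regret $\tilde\bigO(d_\star N\sqrt T+d_\star^2\sqrt{NT})$. For a known prior, Afshar, Zhang and Pacchiano~\cite{AZP} state a Bayesian bound $\tilde\bigO(d_\star N\sqrt T+\sqrt{NT})$, with $d_\star$ maximized over environments. An additive guarantee is known in linear bandits when the comparator is a fixed action given as a hint~\cite{Hints}. Our comparators are arbitrary adaptive strategies.

\emph{GP-Steer}, shown in Algorithm~\ref{alg}, spends $n$ steps on an upper confidence bound rule and gives the remaining $m=T-n$ steps to one strategy. To choose that strategy it simulates solo runs under the current posterior.

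A simulation of $\pi_i$ is driven by a vector $u\in\R^{m+1}$. It starts from $(\tilde\mu_0,\tilde k_0)=(\mu_n,k_n)$ and gives $\pi_i$ an empty history. At step $j\le m$ the strategy proposes $\tilde\x_j$ and is shown the value $\tilde\mu_{j-1}(\tilde\x_j)+\tilde s_ju_j$. The simulated posterior is then updated by \eqref{eq:update} with innovation $u_j$. The \emph{simulated gain} is
\[
G_i(u)=\sum_{j=1}^m\tilde\mu_m(\tilde\x_j)+u_{m+1}\Big(\sum_{j,j'=1}^m\tilde k_m(\tilde\x_j,\tilde\x_{j'})\Big)^{1/2}.
\]
If $u$ is standard normal, this procedure draws each observation from its predictive law and then draws $\sum_jf(\tilde\x_j)$ from its posterior. So $G_i(u)$ has the conditional law, given $\data_{1:n}$, of the sum of $f$ over the first $m$ points of the solo run.

\begin{algorithm}[t]
\caption{GP-Steer}\label{alg}
\begin{algorithmic}[1]
\STATE Set $J=\lceil4(N+1)/\delta\rceil$, $L=\log J$, $n=\min\{T,\lceil16T\sqrt{L/\beta}\rceil\}$ and $m=T-n$.
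\STATE For $t=1,\dots,n$, sample $\x_t\in\argmax_{\x}\mu_{t-1}(\x)+2\sqrt\beta\,\sigma_{t-1}(\x)$. Stop if $m=0$.
\STATE Let $\pi_0$ always propose the point $\x_t$, $t\le n$, with the smallest $\sigma_{t-1}(\x_t)$.
\STATE Evaluate each of $G_0,\dots,G_N$ at $J$ independent standard normal vectors. Let $q$ be the largest value found and $I$ the index that produced it.
\STATE Start the rule of Lemma~\ref{lem:steer} with $E=\{u:G_I(u)\ge q\}$, $p=J^{-2}$ and $\delta'=1/J$.
\FOR{$j=1,\dots,m$}
\STATE Let $\x_{n+j}$ be the point proposed by $\pi_I$ in the simulation driven by $u_{1:j-1}$.
\STATE Observe $y_{n+j}$ and compute the true innovation $z_{n+j}$.
\STATE Pass $z_{n+j}$ to the rule, which returns $u_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The target $q$ is likely to exceed the gain of every solo run, and $\pi_I$ may have only a small chance of reaching it unaided. Line 9 therefore replaces each true innovation by a nearby value that keeps the target within reach. It is a Monte Carlo version of
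\[
u_j\in\argmax_v\Big[\log P\big(E\mid u_{1:j-1},\,u_j=v\big)-\tfrac14(v-z_{n+j})^2\Big].
\]
The whole perturbation turns out to have Euclidean length at most $4\sqrt L$, however long the run is.

This step draws on the theory of concentration of measure. The inequality behind it is Maurey's property $(\tau)$~\cite{Maurey}. Online tampering guided by the conditional probability of a target set is used by Etesami, Mahloujifar and Mahmoody~\cite{EMM}. Beigi et al.~\cite{BEMN} give an online, polynomial-time Gaussian transport with dimension-free Euclidean cost, building on Talagrand's inequality~\cite{Talagrand}. Lemma~\ref{lem:steer} is a variant of their result, and we prove it in the high-probability form that we need. What is new here is its use to compete with runs that never took place.

\section{Convergence behaviour}

Our main result makes no assumption on the members of the portfolio.

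\begin{theorem}\label{thm:upper}
Let $\pi_1,\dots,\pi_N$ be any strategies, let $\beta\le T^2$ be valid, and let $L=\log\lceil4(N+1)/\delta\rceil$. With probability at least $1-\delta$, GP-Steer satisfies
\[
R_T-\min_{1\le i\le N}R_T^i\;\le\;5\sqrt\beta\sum_{t=1}^n\sigma_{t-1}(\x_t)\;\le\;21\sqrt{C_1T\gamma_T}\,(\beta L)^{1/4},
\]
where $\gamma_T$ is any bound on the information gain of its first $n$ points. The number of simulated runs is polynomial in $T$, $N$ and $1/\delta$.
\end{theorem}

If GP-UCB is a member and $\gamma_T$ is the maximum information gain, the theorem bounds $R_T$ with high probability by
\[
\big(2+21(L/\beta)^{1/4}\big)\sqrt{C_1T\beta\gamma_T}.
\]
This has no counterpart of the middle term of \eqref{eq:old}. If another member does better on the realized objective, its regret replaces the leading term. The excess is smaller than the GP-UCB bound by a factor of order $(L/\beta)^{1/4}$. For fixed $N$ and $\delta$, this factor tends to zero as $\beta$ grows with the horizon or the size of the domain.

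Unlike the model selection bounds of Section 3, Theorem~\ref{thm:upper} has coefficient one on the best regret and depends on $N$ only through $(\log N)^{1/4}$. Those bounds need no Gaussian model and do not involve $\gamma_T$, so they can still be smaller when $N$ and $d_\star$ are both small. Rates close to $\sqrt T$ are also known for particular acquisition functions with fixed smooth kernels in fixed dimension~\cite{Scarlett,Iwazaki,Zheng}. We do not improve those rates. Like \eqref{eq:old}, our bound holds for all kernels with explicit constants.

By analogy with prediction from expert advice, one might expect an excess of order $\sqrt{T\gamma_T\log N}$. The next theorem shows that the fourth roots are correct. It also shows that a larger coefficient on the best regret would not help.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\ell,K,d,T$ be positive integers with $\Lambda:=\log(Kd)\ge C$, $\min(K,d)\ge\Lambda^8$ and $T\ge(\ell Kd)^4$, and let $\sigma=1$. There is a Gaussian process prior on a finite set $A$, with $k(\x,\x)\le1$, $\log|A|\le\ell d\Lambda$ and maximum information gain at most $\ell Kd\Lambda$, and there are $N=2^\ell$ strategies, such that every algorithm satisfies
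\[
R_T\ge\Lambda\min_iR_T^i+\Lambda^{-C}\,\ell\sqrt{TK}\,d^{3/4},
\]
both in expectation and with probability at least $\Lambda^{-C}$. Moreover, $\E\min_iR_T^i\le\ell\sqrt{TK}d^{3/4}$.
\end{theorem}

To compare the theorems, take $T\le e^{\ell d}$ and $\delta=\Lambda^{-C}/2$. Up to powers of $\Lambda$, we may use $L=\ell$, $\beta=\ell d$ and $\gamma_T=\ell Kd$. The excess in Theorem~\ref{thm:upper} is then $\ell\sqrt{TK}d^{3/4}$, which matches Theorem~\ref{thm:lower}. The parameters $\ell$, $d$ and $K$ separately control $\log N$, $\beta/\log N$ and $\gamma_T/\beta$, so the bounds match jointly in all of them, including for $N=2$. On these problems the bound $\sqrt{T\beta\gamma_T}$ exceeds the total regret of GP-Steer by a factor $d^{1/4}$, again up to powers of $\Lambda$.

\section{Conclusions and future work}

Under a Gaussian process prior, a portfolio can match the solo run of its best member at an additive cost of order $\sqrt{T\gamma_T}(\beta\log N)^{1/4}$. In general it cannot do better, apart from logarithmic factors.

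The guarantee is for GP-Steer and does not extend to GP-Hedge. It requires the prior, the horizon and the ability to simulate the strategies. We have not optimized the constants or the simulation budget, and we make no claim about practical performance. The lower bound uses a nonzero prior mean and loses a large power of $\Lambda$. Removing that loss, and finding a version of the method that does not need the horizon, are natural next questions.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

Throughout, $Z$ denotes a standard normal variable or vector, and $\phi$ is the standard normal density. We begin with the one-dimensional case of Maurey's inequality~\cite{Maurey}, together with its usual proof.

\begin{lemma}\label{lem:tau}
Let $h:\R\to[0,\infty)$ be bounded and measurable with $\E h(Z)>0$. Put $h^*(z)=\sup_vh(v)e^{-(v-z)^2/4}$. Then $\E[1/h^*(Z)]\le1/\E h(Z)$.
\end{lemma}
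\begin{proof}
For all $z$ and $v$,
\[
\frac{\phi(z)}{h^*(z)}\cdot h(v)\phi(v)\le e^{(v-z)^2/4}\phi(z)\phi(v)=\phi\Big(\frac{z+v}2\Big)^2.
\]
The Pr\'ekopa--Leindler inequality gives $\int(\phi/h^*)\int h\phi\le(\int\phi)^2=1$.
\end{proof}

Applying this inequality one coordinate at a time gives the steering rule.

\begin{lemma}\label{lem:steer}
Let $E\subseteq\R^M$ be a Borel set with $P(Z\in E)\ge p>0$, and let $\delta'\in(0,1)$. Suppose that $z_1,\dots,z_M$ arrive in order and that each is standard normal given the past. There is a randomized rule that outputs $u_j$ on receiving $z_j$ such that, with probability at least $1-\delta'$,
\[
u\in E\qquad\text{and}\qquad\|u-z\|^2\le4\log\frac5{p\delta'}.
\]
The rule makes $\operatorname{poly}(M,1/p,1/\delta')$ tests of membership in $E$.
\end{lemma}
\begin{proof}
Set $\rho=p\delta'/8$ and $\varepsilon=1/(10M)$, and define $B>0$ by $2e^{-B^2/2}=\rho\varepsilon$. Divide $[-B,B]$ into $H=\lceil2B^2/\varepsilon\rceil$ equal cells, each of length at most $\varepsilon/B$. Let $\kappa$ be the least positive integer with
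\[
MH(1+2\kappa)e^{-2\kappa\rho^2\varepsilon^2}\le\delta'/4.
\]
Define $h_j(u_{1:j})=\rho+P((u_{1:j},Z_{j+1:M})\in E)$, which lies in $[\rho,2]$.

At step $j$, write $h(v)=h_j(u_{1:j-1},v)$. The rule draws $\kappa$ candidates in each cell from the standard normal law conditioned on that cell. For each candidate $v$, let $\hat h(v)$ be $\rho$ plus the fraction of $\kappa$ random completions of $(u_{1:j-1},v)$ that lie in $E$. None of these draws depends on $z_j$. The output $u_j$ is a candidate maximizing $\hat h(v)e^{-(v-z_j)^2/4}$. In total the rule makes $MH\kappa^2$ tests.

Let $\bar h$ equal the Gaussian average of $h$ on each cell, and zero outside $[-B,B]$. Since $P(|Z|>B)\le e^{-B^2/2}$,
\[
\E\bar h(Z)\ge h_{j-1}(u_{1:j-1})-\rho\varepsilon\ge(1-\varepsilon)h_{j-1}(u_{1:j-1}).
\]
Call step $j$ \emph{good} if $|z_j|\le B$, every cell contains a candidate with $h\ge\bar h-\rho\varepsilon$, and $|\hat h-h|\le\rho\varepsilon$ at every candidate. By Hoeffding's inequality, some step fails to be good with probability at most $Me^{-B^2/2}+\delta'/4\le\delta'/2$.

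If $v$ and $v'$ share a cell and $|z_j|\le B$, then $(v'-z_j)^2\le(v-z_j)^2+4\varepsilon$. On a good step we therefore have
\[
h(u_j)e^{-(u_j-z_j)^2/4}\ge\frac{(1-\varepsilon)^2e^{-\varepsilon}}{1+\varepsilon}\,\bar h^*(z_j).
\]
Since $(1+\varepsilon)e^\varepsilon(1-\varepsilon)^{-3}\le e^{6\varepsilon}$, Lemma~\ref{lem:tau} gives
\[
\E\bigg[\mathbf 1\{\text{step $j$ good}\}\frac{e^{(u_j-z_j)^2/4}}{h_j(u_{1:j})}\,\bigg|\,\text{past}\bigg]\le\frac{e^{6\varepsilon}}{h_{j-1}(u_{1:j-1})}.
\]
Iterating from $j=M$ down to $j=1$, we obtain
\[
\E\bigg[\mathbf 1\{\text{all steps good}\}\frac{e^{\|u-z\|^2/4}}{\rho+\mathbf 1_E(u)}\bigg]\le\frac{e^{0.6}}{p}\le\frac2p.
\]
By Markov's inequality, with probability at least $1-\delta'$ all steps are good and
\[
1\le e^{\|u-z\|^2/4}\le\frac4{p\delta'}\big(\rho+\mathbf 1_E(u)\big)=\frac12+\frac4{p\delta'}\mathbf 1_E(u).
\]
This forces $u\in E$ and gives the bound on $\|u-z\|$.
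\end{proof}

In the next two lemmas we assume $m\ge1$. For $0\le i\le N$, let $g^i$ be the sum of $f$ over the first $m$ points of the solo run of $\pi_i$. We first show that the target is high enough and has non-negligible probability.

\begin{lemma}\label{lem:target}
Each of the following events has probability at least $1-\delta/4$:
\textup{(a)} $q\ge\max_{0\le i\le N}g^i$;
\textup{(b)} the set $E=\{G_I\ge q\}$ has Gaussian measure at least $J^{-2}$.
\end{lemma}
\begin{proof}
Condition on $\data_{1:n}$. For each $i$, the variable $g^i$ and the $J$ simulated values of $G_i$ are independent and identically distributed. Hence $g^i$ exceeds all of these values with probability at most $1/(J+1)$. A union bound over $i$ proves (a).

For any real random variable $Y$ with tail function $S(y)=P(Y\ge y)$, we have $P(S(Y)<p)\le p$. Apply this with $p=J^{-2}$ to each of the $(N+1)J$ simulated values. Then (b) fails with probability at most $(N+1)/J\le\delta/4$.
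\end{proof}

We next bound the difference between the simulated gain and the gain actually collected.

\begin{lemma}\label{lem:gain}
With probability at least $1-3\delta/4$,
\[
\sum_{t=n+1}^Tf(\x_t)\ge\max_{0\le i\le N}g^i-4\sqrt L\sum_{t=n+1}^T\sigma_n(\x_t).
\]
\end{lemma}
\begin{proof}
All sums over $t$ and $t'$ run from $n+1$ to $T$. Define $c\in\R^{m+1}$ by
\[
c_j=\sum_tw_{n+j}(\x_t)\quad(j\le m),\qquad c_{m+1}=\Big(\sum_{t,t'}k_T(\x_t,\x_{t'})\Big)^{1/2}.
\]
By \eqref{eq:update},
\[
\|c\|^2=\sum_{t,t'}k_n(\x_t,\x_{t'})\le\Big(\sum_t\sigma_n(\x_t)\Big)^2.
\]
Define $z_{T+1}$ by $\sum_t(f-\mu_T)(\x_t)=c_{m+1}z_{T+1}$, taking an independent standard normal variable if $c_{m+1}=0$. Then $z_{T+1}$ is standard normal given the whole run. For the analysis only, pass it to the steering rule to obtain $u_{m+1}$. Write $z=(z_{n+1},\dots,z_{T+1})$.

The real run and the simulation driven by $u$ visit the same points. They therefore have the same functions $w$ and the same covariances, and \eqref{eq:update} gives
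\[
\sum_tf(\x_t)=\sum_t\mu_n(\x_t)+\langle c,z\rangle,\qquad
G_I(u)=\sum_t\mu_n(\x_t)+\langle c,u\rangle.
\]
Thus $\sum_tf(\x_t)\ge G_I(u)-\|c\|\,\|u-z\|$. This inequality is pathwise, so the dependence of $c$ on $u$ causes no difficulty.

Event (b) of Lemma~\ref{lem:target} is determined before step $n+1$. On that event, Lemma~\ref{lem:steer} shows that $G_I(u)\ge q$ and $\|u-z\|^2\le4\log(5J^3)\le16L$, except with conditional probability $1/J\le\delta/4$. Here we used $J\ge8$. Intersecting with event (a) finishes the proof.
\end{proof}

It remains to control $\sigma_n$ at the points chosen by $\pi_I$. The doubled width in the warm-up ensures that a point can remain uncertain only if its regret is large. The argument is a variation on~\cite[Lemma 5.2]{SKKS}.

\begin{lemma}\label{lem:warm}
Suppose \eqref{eq:band} holds, and let $s=\min_{t\le n}\sigma_{t-1}(\x_t)$. Then $r(\x_t)\le3\sqrt\beta\,\sigma_{t-1}(\x_t)$ for $t\le n$, and $\sigma_n(\x)\le r(\x)/\sqrt\beta+3s$ for all $\x\in A$.
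\end{lemma}
\begin{proof}
For $t\le n$ and any $\x$, \eqref{eq:band} and the choice of $\x_t$ give
\[
f(\x)+\sqrt\beta\sigma_{t-1}(\x)\le\mu_{t-1}(\x_t)+2\sqrt\beta\sigma_{t-1}(\x_t)\le f(\x_t)+3\sqrt\beta\sigma_{t-1}(\x_t).
\]
For the first claim, let $\x$ be a maximizer of $f$. For the second, take the step $t$ that attains $s$, and use $\sigma_n\le\sigma_{t-1}$ and $f(\x_t)-f(\x)\le r(\x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $1-\delta$, both \eqref{eq:band} and, if $m\ge1$, the conclusion of Lemma~\ref{lem:gain} hold. Let $S=\sum_{t\le n}\sigma_{t-1}(\x_t)$. By Lemma~\ref{lem:warm}, the warm-up has regret at most $3\sqrt\beta S$. This proves the first inequality if $n=T$.

Now suppose $n<T$, and put $D=4\sqrt L$. Then $n\ge4DT/\sqrt\beta$, and in particular $D\le\sqrt\beta/4$. Let
\[
R'=\sum_{t>n}r(\x_t),\qquad R^\circ=m\max_Af-\max_{0\le i\le N}g^i.
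\]
Instantaneous regrets are nonnegative, so $R^\circ\le\min_{1\le i\le N}R_T^i$. Lemma~\ref{lem:warm}, applied to the point that $\pi_0$ repeats, also gives $R^\circ\le3\sqrt\beta sm$. By Lemmas~\ref{lem:gain} and~\ref{lem:warm},
\begin{equation}\label{eq:self}
R'\le R^\circ+\frac D{\sqrt\beta}R'+3Dsm.
\end{equation}
It follows that $\frac34R'\le(3+\frac34)\sqrt\beta sm$, that is, $R'\le5\sqrt\beta sm$. Substituting this into the right side of \eqref{eq:self} and using $s\le S/n$, we find
\[
R'\le R^\circ+8Dsm\le R^\circ+8DTS/n\le R^\circ+2\sqrt\beta S.
\]
Adding the regret of the warm-up proves the first inequality.

Since $\beta\le T^2$ and $L\ge1$, we have $n\le17T\sqrt{L/\beta}$. The second inequality now follows from \eqref{eq:info} and $5\sqrt{17}<21$. Finally, line 4 uses $(N+1)J$ simulated runs, and each membership test uses one.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

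The problem consists of $\ell$ blocks. Each block offers a safe option of known value and a large search space that is occasionally better. A strategy that happens to search only the right blocks pays little. An algorithm must either pay for the search often or miss the occasional gain. A similar tension between a favoured arm and its alternatives underlies~\cite{Lattimore}.

All implied constants below are absolute, and $\Lambda$ is assumed large enough to absorb them.

\subsection{The construction}

Let $X$ and $X'$ be the largest and second largest of $K$ independent standard normal variables. Put $\bar X=\E X$, $v=\operatorname{Var}X$ and $\psi(t)=\log\E e^{t(X-\bar X)}$.

Given $X'=y$, the variable $X$ is a standard normal conditioned to exceed $y$, whose density is at most $1+\max(y,0)$. Hence both $X$ and $X-X'$ have densities bounded by $\bigO(\sqrt\Lambda)$. It follows that
\begin{equation}\label{eq:gap}
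v=\Omega(1/\Lambda),\qquad P(X-X'\le x)=\bigO(x\sqrt\Lambda)\quad(x>0).
\end{equation}
Gaussian concentration gives $0\le\psi(t)\le t^2/2$ for all real $t$. Thus $v\le1$ and $|\psi'''|=\bigO(1)$ on $[0,1]$. Set
\[
\alpha=32\sqrt{\log\Lambda},\qquad\Gamma=e^{4\alpha^2},\qquad\lambda=\frac\alpha{\sqrt{dv}},\qquad c_0=d\bar X+\frac\alpha4\sqrt{dv}.
\]
Note that $\Gamma$ is a fixed power of $\Lambda$. Since $d\ge\Lambda^8$, we have $\lambda\le\Lambda^{-3}$. Therefore
\begin{equation}\label{eq:psi}
v/2\le\psi''(t)\le2v\quad\text{and}\quad\psi(t)\le vt^2\qquad(0\le t\le2\lambda).
\end{equation}
Define also
\[
\tau^2=\frac{\Lambda\Gamma K\sqrt d}T,\qquad W=\frac{Kd}\tau=\frac{\sqrt{TK}\,d^{3/4}}{\sqrt{\Lambda\Gamma}},
\]
so that $T\tau\sqrt d=\Lambda\Gamma W$.

Let $A=(\{\circ\}\cup[K]^d)^\ell$. In each block we either take the safe option $\circ$ or choose one of $K$ \emph{arms} in each of $d$ \emph{slots}. With independent standard normal parameters $\theta_{bja}$, let
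\[
f(\x)=\tau\sum_{b=1}^\ell f_b(x_b),\qquad f_b(\circ)=c_0,\qquad f_b(a_1,\dots,a_d)=\sum_{j=1}^d\theta_{bja_j}.
\]
Write $X_{bj}=\max_a\theta_{bja}$ and $F_b=\sum_jX_{bj}$. The regret is the sum over blocks of the nonnegative terms
\[
R^{(b)}=\tau\sum_{t\le T}\big(\max(c_0,F_b)-f_b(x_{t,b})\big).
\]

We check the stated properties of the prior. Clearly $\log|A|\le\ell d\Lambda$. The condition on $T$ gives $\tau\ell d\le(\ell Kd)^{-1/2}$, so $k(\x,\x)\le\tau^2\ell d\le1$. It also shows that $\|f\|_\infty\le1$ whenever all $|\theta_{bja}|\le\sqrt{\ell Kd}$, and hence
\begin{equation}\label{eq:sup}
P(\|f\|_\infty>1)\le(Kd)^{-10}.
\end{equation}
The kernel has rank at most $\ell Kd$. By concavity of the logarithm, the information gain of any $T$ points is at most $\frac12\ell Kd\log(1+T\tau^2/K)\le\ell Kd\Lambda$.

\subsection{The portfolio}

For each $S\subseteq[\ell]$, the strategy $\pi_S$ takes the safe option outside $S$ and runs successive elimination in every slot of the blocks in $S$. All arms are active at first. Phase $h=0,1,\dots$ consists of $\lceil100\Lambda\rceil$ batches of $\lceil8K4^h/\tau^2\rceil$ steps. At each step, every slot independently picks a uniform arm from its active set $\mathcal K$.

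The score of an active arm $a$ is the median, over the batches, of the batch averages of $|\mathcal K|\,\mathbf 1\{a\text{ is picked}\}\,y_t/\tau$. At the end of the phase, each slot discards the arms whose score is more than $2^{1-h}$ below its highest score.

The next lemma uses the fact that small gaps are rare under the prior, as in Lai's bounds on Bayesian regret~\cite{Lai}.

\begin{lemma}\label{lem:portfolio}
$\E\min_SR_T^S\le\ell W\Lambda^{-13}$.
\end{lemma}
\begin{proof}
Condition on $\theta$ and consider $S=\{b:F_b>c_0\}$. Blocks outside $S$ have no regret. In a block of $S$, picking arm $a$ in slot $j$ costs $\tau(X_{bj}-\theta_{bja})$, and these costs add up to $R^{(b)}$. Since $T\tau^2/K=\Lambda\Gamma\sqrt d$, at most $\Lambda$ phases are begun.

Fix a slot $(b,j)$ with $b\in S$, and suppose $\|f\|_\infty\le1$. Given the earlier phases, the variables averaged for arm $a$ are independent and have second moment at most $2K/\tau^2$. Their mean is $\theta_{bja}$ plus a constant that does not depend on $a$. By Chebyshev's inequality, a batch average misses this mean by more than $2^{-h}$ with probability at most $1/4$. By Hoeffding's inequality, the score does so with probability at most $(Kd)^{-12}$.

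Call the slot \emph{bad} if $\|f\|_\infty>1$, if $\max_a|\theta_{bja}|>\Lambda$, or if one of its scores misses in this way. By \eqref{eq:sup}, this has probability at most $3(Kd)^{-10}$. By Cauchy--Schwarz, the expected cost of the slot on this event is
\[
\bigO\big(T\tau\sqrt\Lambda\,(Kd)^{-5}\big)\le(Kd)^{-4}K/\tau.
\]

If the slot is not bad, its best arm is never discarded, and every arm active in phase $h\ge1$ is within $2^{3-h}$ of the best. Let $X'_{bj}$ be its second largest parameter. The cost of the slot is then at most
\[
\xi=\bigO\Big(\frac{\Lambda K}\tau\Big)\Big(\Lambda+\sum_{1\le h\le\Lambda}2^h\,\mathbf 1\{X_{bj}-X_{bj}'\le2^{3-h}\}\Big).
\]
The variable $\xi$ depends only on the parameters of this slot, and $\E\xi=\bigO(\Lambda^{5/2}K/\tau)$ by \eqref{eq:gap}.

This cost is incurred only when $F_b>c_0$, and
\[
\mathbf 1\{F_b>c_0\}\le e^{\lambda(F_b-c_0)/8}=e^{-\alpha^2/32}\prod_{j'}e^{\lambda(X_{bj'}-\bar X)/8}.
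\]
The factor with $j'=j$ is at most $2$ when the slot is not bad. The product of the other factors is independent of $\xi$, and its mean is at most $e^{\alpha^2/64}$ by \eqref{eq:psi}. Since $e^{-\alpha^2/64}=\Lambda^{-16}$, the expected cost of the slot is $\bigO(\Lambda^{-27/2}K/\tau)$. Summing over the $\ell d$ slots proves the lemma.
\end{proof}

\subsection{The regret of an arbitrary algorithm}

Fix an algorithm and a block $b$, and drop $b$ from the notation for $\theta$, $X_j$ and $F$. Call a step a \emph{probe} if it does not take the safe option in this block. Let $n_0=\lceil K\Lambda^{-7}/\tau^2\rceil$. Then $\tau^2n_0\le2K\Lambda^{-7}$ and $n_0\le T/2$.

We may generate the noise from two independent sequences, one used at probes and one at all other steps. Let $\F_0$ be generated by the second sequence, all random seeds, and the parameters of the other blocks. Given $\F_0$, a probe at $(a_1,\dots,a_d)$ reveals $\tau\sum_j\theta_{ja_j}$ plus standard normal noise.

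If the run contains fewer than $n_0$ probes, we append probes at a fixed point, which do not count towards the regret. Let $\F_t$ be generated by $\F_0$ and the first $t$ probes. The event $\mathcal E$ that the run itself contains at least $n_0$ probes belongs to $\F_{n_0}$.

Let $P$ be the law of this experiment, and let $Q$ be the tilted law with density
\[
D(\theta)=\exp\big(\lambda(F-d\bar X)-d\psi(\lambda)\big).
\]
Under $Q$ the slots are still independent. By \eqref{eq:psi},
\[
\E_PD^2\le\Gamma,\qquad \E_QF\ge d\bar X+\tfrac\alpha2\sqrt{dv},\qquad\operatorname{Var}_QF\le2dv.
\]
Chebyshev's inequality therefore gives
\begin{equation}\label{eq:high}
Q\big(F\ge c_0+\sqrt{dv}\big)\ge7/8.
\end{equation}

We first show that $n_0$ probes do not locate the best arm $a_j^*$ of a slot.

\begin{lemma}\label{lem:guess}
For every slot $j$ and every $\F_{n_0}$-measurable arm $\hat a$,
\[
P(\hat a=a_j^*)=\bigO(\Lambda^{-5}),\qquad Q(\hat a=a_j^*)=\bigO(\Lambda^{-5/2}).
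\]
\end{lemma}
\begin{proof}
Condition on $\F_0$ and on the other slots. Choose $y_0$ with $P(Z>y_0)=\Lambda/K$, so that $P(X_j\le y_0)\le e^{-\Lambda}$. Let $\zeta$ be an independent standard normal variable conditioned to exceed $y_0$. Then $\E\zeta^2=\bigO(\Lambda)$.

Let $P_0$ be the law of the first $n_0$ probes, and let $P_a$ be their law when $\theta_{ja}$ is replaced by $\zeta$. Let $n_a$ count those of them that use arm $a$ in slot $j$. Convexity and the chain rule for relative entropy give
\[
\sum_a\KL(P_0\|P_a)\le\frac{\tau^2}2\,\E\sum_an_a(\theta_{ja}-\zeta)^2=\bigO(\tau^2n_0\Lambda)=\bigO(K\Lambda^{-6}).
\]
Relative entropy dominates $\int(\sqrt{dP_0}-\sqrt{dP_a})^2$, so every event $\mathcal B$ satisfies $P_a(\mathcal B)\le2P_0(\mathcal B)+2\KL(P_0\|P_a)$. Hence
\[
P(\hat a=a_j^*)\le e^{-\Lambda}+\frac\Lambda K\sum_aP_a(\hat a=a)\le e^{-\Lambda}+\frac{2\Lambda}K+\bigO(\Lambda^{-5})=\bigO(\Lambda^{-5}).
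\]
Under the same conditioning, $Q$ has density $e^{\lambda(X_j-\bar X)-\psi(\lambda)}$ with respect to $P$. Its second moment is at most $2$, so Cauchy--Schwarz gives the second bound. Both bounds are uniform in the conditioning.
\end{proof}

As a consequence, these probes also reveal little about whether the block is worth searching. The proof adapts the martingale approach to logarithmic Sobolev inequalities~\cite{CHL}.

\begin{lemma}\label{lem:tv}
$|Q(\mathcal E)-P(\mathcal E)|\le1/8$.
\end{lemma}
\begin{proof}
Under $P$, the posterior of the block's parameter vector given $\F_t$ is a normal law $\mathcal N(\hat\theta_t,\Sigma_t)$. As in \eqref{eq:update},
\[
\hat\theta_t=\hat\theta_{t-1}+z_tw_t,\qquad\Sigma_t=\Sigma_{t-1}-w_tw_t^\top,
\]
where the vector $w_t$ is $\F_{t-1}$-measurable and $z_t$ is standard normal given $\F_{t-1}$. In particular, $\sum_tw_tw_t^\top\preceq\mathrm{Id}$.

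Let $D_t=\E_P[D\mid\F_t]$ and $g_t=\E_P[\nabla D\mid\F_t]$. Given $\F_{t-1}$, the variable $D_t$ is a smooth function of $z_t$ with derivative $\langle g_t,w_t\rangle$. The Gaussian logarithmic Sobolev inequality states that
\[
\E[h\log h]-\E h\,\log\E h\le\tfrac12\E[(h')^2/h]
\]
for positive functions $h$ of a standard normal variable. Applying it at each step and summing, we get
\begin{align*}
\E_P[D_{n_0}\log D_{n_0}]
&\le\frac12\sum_{t\le n_0}\E_P\frac{\langle g_t,w_t\rangle^2}{D_t}\\
&\le\frac12\sum_{t\le n_0}\E_P\frac{\langle g_{n_0},w_t\rangle^2}{D_{n_0}}
\le\frac12\E_Q\Big\|\frac{g_{n_0}}{D_{n_0}}\Big\|^2.
\end{align*}
The middle step is Jensen's inequality for the convex function $(x,y)\mapsto x^2/y$, conditionally on $\F_t$.

Almost everywhere, $\partial D/\partial\theta_{ja}=\lambda D\,\mathbf 1\{a=a_j^*\}$. The entries of $g_{n_0}/D_{n_0}$ are therefore $\lambda Q(a_j^*=a\mid\F_{n_0})$. Applying Lemma~\ref{lem:guess} to the most probable arm in each slot, we bound the last expression by
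\[
\frac{\lambda^2}2\sum_j\E_Q\max_aQ(a_j^*=a\mid\F_{n_0})=\bigO(\lambda^2d\Lambda^{-5/2})=\bigO(\alpha^2\Lambda^{-3/2}).
\]
Now $\E_P[D_{n_0}\log D_{n_0}]$ is the relative entropy of $Q$ with respect to $P$ on $\F_{n_0}$. The claim follows from Pinsker's inequality.
\end{proof}

We can now show that every block is costly, whether or not the algorithm searches it.

\begin{lemma}\label{lem:block}
$\E\min(R^{(b)},\Gamma W)\ge W\Lambda^{-8}/8$.
\end{lemma}
\begin{proof}
Suppose first that $P(\mathcal E)\ge1/2$. Consider the $n_0d$ arms picked during the first $n_0$ probes. By Lemma~\ref{lem:guess} and \eqref{eq:gap}, each is within $1/\Lambda$ of the best in its slot with probability $\bigO(\Lambda^{-1/2})\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of them are worse than this. Intersecting with $\mathcal E$, we find that with probability at least $1/4$,
\[
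R^{(b)}\ge\frac{\tau n_0d}{2\Lambda}\ge\frac{W\Lambda^{-8}}2.
\]

Suppose instead that $P(\mathcal E)<1/2$, and let $\mathcal B=\mathcal E^c\cap\{F\ge c_0+\sqrt{dv}\}$. By Lemma~\ref{lem:tv} and \eqref{eq:high}, $Q(\mathcal B)\ge1/4$. Cauchy--Schwarz then gives $P(\mathcal B)\ge1/(16\Gamma)$. On $\mathcal B$ the safe option is taken at least $T/2$ times, so
\[
R^{(b)}\ge\tfrac12T\tau\sqrt{dv}=\tfrac12\Lambda\sqrt v\,\Gamma W\ge\Gamma W.
\]
In this case the expectation is at least $W/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\[
Y=\sum_b\min(R^{(b)},\Gamma W)-\Lambda\min_SR_T^S.
\]
Then $Y\le R_T-\Lambda\min_SR_T^S$ and $Y\le\ell\Gamma W$. By Lemmas~\ref{lem:portfolio} and~\ref{lem:block},
\[
\E Y\ge\ell W\big(\Lambda^{-8}/8-\Lambda^{-12}\big)\ge2\ell W\Lambda^{-9}.
\]
It follows that $P(Y\ge\ell W\Lambda^{-9})\ge\Lambda^{-9}/\Gamma$. Since $W=\sqrt{TK}d^{3/4}/\sqrt{\Lambda\Gamma}$ and $\Gamma$ is a fixed power of $\Lambda$, both forms of the lower bound hold for a large enough $C$. The last assertion of the theorem follows from Lemma~\ref{lem:portfolio}.
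\end{proof}

\end{document}
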